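# The least error horizon of the Gower-Richtárik method with sparse sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an inconsistent linear system with \(n\) unknowns and full column rank, the randomized Kaczmarz method stalls, whereas randomized coordinate descent converges. Both are cases of the Gower-Richtárik method. We ask how small the limiting mean excess squared residual, relative to the least squared residual, can be made when each of the independent, identically distributed sketches involves at most \(\tau\) equations. The sketch distribution may depend on the matrix and the metric, but not on the right-hand side. When the metric is given and \(\tau\ge2\), the worst case of this optimum over matrices and metrics is \(1/(1+\Theta(g))\), where \(g=\min\{\tau/\sqrt n,\sqrt{(\tau/n)\log(en/\tau)}\}\) for \(\tau\le n\) and \(g=\tau/n\) for \(\tau\ge n\). For unbiased methods with \(\tau=2\) and \(n=2,3,7,23\), we find the exact value in terms of the maximal projection constant. When the metric may also be chosen, the worst-case infimum is exactly \(1/\tau\), and we give a further lower bound in terms of the convergence rate.

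## 1. Introduction

Row-action methods suit large linear systems because each iteration reads only a few equations. Here we study how much accuracy this economy costs when the system is inconsistent. Throughout, \(A\in\mathbb R^{m\times n}\) has full column rank, \(m>n\), and \(b\in\mathbb R^m\). Let \(x^*\) be the least squares solution of \(Ax=b\). Put \(\eta:=b-Ax^*\) and \(z^k:=x^k-x^*\), where \(x^k\) is the \(k\)th iterate. The symbol \(\|\cdot\|\) denotes the Euclidean or spectral norm.

Strohmer and Vershynin [1] established exponential convergence of the randomized Kaczmarz method for consistent systems. For inconsistent systems, the work of Needell [2] and of Zouzias and Freris [3] gives

\[
\mathbf E\|z^k\|^2\le\alpha_{RK}^k\|z^0\|^2+\frac{\|\eta\|^2}{\lambda_{\min}(A^TA)},\qquad \alpha_{RK}:=1-\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}. \tag{1}
\]

Morijiri, Aishima and Matsuo [5] extended (1) to the framework of Gower and Richtárik [4], whose parameters are a metric \(B\) and a random sketch \(S\). Their two examples have the same rate but different limits. The Kaczmarz method reads one equation per step and retains an error. Coordinate descent may read every equation and retains none.

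Our aim is to determine what lies between these examples. Since \(\|Ax^k-b\|^2=\|\eta\|^2+\|Az^k\|^2\), we measure the remaining error by the *horizon*

\[
h:=\sup_{b\notin\operatorname{range}A}\ \lim_{k\to\infty}\frac{\mathbf E\|Az^k\|^2}{\|\eta\|^2}. \tag{2}
\]

The two examples have \(h=1\) and \(h=0\). How small can \(h\) be if a step may read only \(\tau\) equations?

Let \(H(n,\tau):=\sup_{A,B}\inf_S h\), where \(A\) has \(n\) columns and any number of rows, and \(S\) has at most \(\tau\) nonzero rows. For \(\tau\ge2\), we prove that \(1/H(n,\tau)-1\) is, up to absolute constants,

\[
g(n,\tau):=\begin{cases}\min\Big\{\dfrac{\tau}{\sqrt n},\ \sqrt{\dfrac\tau n\log\dfrac{en}{\tau}}\Big\},&\tau\le n,\\[2mm] \tau/n,&\tau\ge n\end{cases} \tag{3}
\]

(Theorem 6). Thus there are three regimes, separated near \(\tau=\log n\) and \(\tau=n\). In particular, \(o(n)\) equations per step improve on the Kaczmarz method by only \(o(1)\) in the worst case. For unbiased methods with \(\tau=2\), the exact value for \(n=2,3,7,23\) is \(4/7\), \((\sqrt5-1)/2\), \(5/7\), \(14/17\), respectively (Theorem 8). If \(B\) may be chosen as well, the answer becomes \(1/\tau\) for every \(n\), and we bound the price in convergence rate (Theorem 9).

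Horizons have been estimated for particular block and Gaussian sketches [6–8], and the mean squared error of the Kaczmarz method is known exactly [9]. To our knowledge, the optimization over all sketches of a given sparsity has not been considered. The order \(n/\tau\) for \(\tau\gg n\) is familiar from least squares on a single sample of rows [11,12]. Relaxation and averaging [10] also reduce the error, but they lie outside the framework studied here.

Our proofs use matrices of bounded factor width [13]. Spectral conditions for bounded factor width appear in [14]. Random sparsification and restricted isometries were used to study the dual cone in [15]. We need estimates that are uniform in \(m\), and the main new construction is Lemma 3(ii). Our sampling distributions use the orthogonal projection onto \(\operatorname{range}A\), and we do not count the cost of preparing them.

## 2. Gower-Richtárik method for inconsistent linear systems

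Let \(B\in\mathbb R^{n\times n}\) be symmetric positive definite, and let \(S\in\mathbb R^{m\times q}\) be random, with a distribution that does not depend on \(b\). Put

\[
Y:=S(S^TAB^{-1}A^TS)^\dagger S^T,\qquad Z:=A^TYA,\qquad W:=\mathbf E[Y].
\]

We always assume that \(W\) is finite and \(\mathbf E[Z]\) is positive definite. With independent copies \(S_1,S_2,\dots\) of \(S\), the method is

\[
x^k=x^{k-1}-B^{-1}A^TY_k(Ax^{k-1}-b). \tag{4}
\]

Its rate is \(\alpha:=1-\lambda_{\min}(B^{-1}\mathbf E[Z])\in[0,1)\). We call a vector or a sketch *\(\tau\)-sparse* if it has at most \(\tau\) nonzero rows. We call the method *unbiased* if \(\mathbf E[x^k]\to x^*\) for every \(b\).

Let \(P\) be the orthogonal projection onto \(\operatorname{range}A\), and put \(P^\perp:=I-P\). For \(M\succeq0\), let \(\mu_-(M)\) and \(\mu_+(M)\) be the minimum and maximum of \(v^TMv\) over unit vectors \(v\in\operatorname{range}A\). Let \(\nu(M)\) be its maximum over unit vectors \(v\perp\operatorname{range}A\). Finally, put

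\[
\Pi:=B^{-1/2}ZB^{-1/2},\qquad N:=B^{-1/2}A^TY,\qquad Q_0:=I,\qquad Q_j:=Q_{j-1}(I-\Pi_j).
\]

The identity \(YAB^{-1}A^TY=Y\) shows that \(\Pi\) is an orthogonal projection, \(\Pi N=N\), and \(N^TN=Y\).

The next lemma combines the one-step identity of [5, Lemma 1], backward iteration [16], and the centering used in [8].

**Lemma 1** The series \(G:=\sum_{j\ge1}Q_{j-1}N_jP^\perp\) converges in mean square. Let \(\bar G:=\mathbf E[G]\).

(i) For every \(x^0\), the first and second moments of \(B^{1/2}z^k\) converge to those of \(G\eta\). The method is unbiased if and only if \(\bar G=0\), or equivalently \(PWP^\perp=0\).

(ii) We have \(\lim_k\mathbf E[(Az^k)^TW(Az^k)]=\eta^TW\eta\). Consequently,
\[
\nu(W)/\mu_+(W)\le h\le\nu(W)/\mu_-(W). \tag{5}
\]

(iii) We have
\[
G-\bar G=\sum_{j\ge1}Q_{j-1}(N_jP^\perp-\Pi_j\bar G),\qquad \sum_{j\ge1}\mathbf E\|Q_{j-1}\Pi_j\|_F^2=n, \tag{6}
\]
and the terms of the first series are martingale differences.

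**Proof** From \(\|Q_j\|_F^2=\|Q_{j-1}\|_F^2-\|Q_{j-1}\Pi_j\|_F^2\), we obtain \(\mathbf E\|Q_j\|_F^2\le n\alpha^j\) and the second formula in (6). Since \(\mathbf E\|N\|_F^2=\operatorname{tr}W<\infty\), the series for \(G\) converges.

The vectors \(y^k:=B^{1/2}z^k\) satisfy \(y^k=(I-\Pi_k)y^{k-1}+N_k\eta\). Reversing the order of \(S_1,\dots,S_k\) shows that \(y^k\) has the same distribution as \(Q_ky^0+\sum_{j\le k}Q_{j-1}N_j\eta\). Moreover,
\[
\bar G=\mathbf E[\Pi]^{-1}\mathbf E[N]P^\perp=\mathbf E[\Pi]^{-1}B^{-1/2}A^TWP^\perp .
\]
This proves (i). It also gives \(\mathbf E[NP^\perp-\Pi\bar G]=0\). Together with \(\sum_jQ_{j-1}\Pi_j=I\), this proves (iii).

The two terms of the recursion for \(y^k\) are orthogonal, so
\[
\|y^k\|^2=\|y^{k-1}\|^2-(z^{k-1})^TZ_kz^{k-1}+\eta^TY_k\eta .
\]
Taking expectations and letting \(k\to\infty\) gives (ii). (QED)

For the Kaczmarz method on a matrix without zero rows, \(W=I/\|A\|_F^2\), so \(h=1\). For coordinate descent, \(W=AA^T/\|A\|_F^2\), so \(h=0\). When \(B=A^TA\), the upper bound in (5) is the horizon supplied by [5, Theorem 2].

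## 3. Error analysis of sparse sketches in a given metric

We begin with upper bounds. Let \(\mathcal F_\tau\) be the cone of finite sums \(\sum_ls_ls_l^T\) of \(\tau\)-sparse vectors, that is, the matrices of factor width at most \(\tau\). Adding a nonnegative diagonal matrix preserves \(\mathcal F_\tau\). Put
\[
\alpha_B:=1-\lambda_{\min}(B^{-1}A^TA)/\operatorname{tr}(B^{-1}A^TA),
\]
so that \(\alpha_I=\alpha_{RK}\).

**Lemma 2** Suppose that \(M\in\mathcal F_\tau\) and \(\mu_-(M)>0\). For every \(B\), there is a \(\tau\)-sparse sketch with one column such that
\[
h\le\frac{\nu(M)}{\mu_-(M)},\qquad 1-\alpha\ge\frac{\mu_-(M)}{\mu_+(M)}(1-\alpha_B).
\]
The method is unbiased if \(PMP^\perp=0\).

**Proof** Write \(M=\sum_ls_ls_l^T\). Put \(c_l:=s_l^TAB^{-1}A^Ts_l\) and \(c:=\sum_lc_l=\operatorname{tr}(B^{-1}A^TMA)\). Select \(S=s_l\) with probability \(c_l/c\). Then \(cW=\sum_{c_l>0}s_ls_l^T\). The omitted vectors satisfy \(Ps_l=0\), so \(cW\preceq M\) and \(cPW=PM\). Lemma 1 gives the assertions on the horizon and the bias. The rate follows from \(\mathbf E[Z]=A^TMA/c\) and \(\mu_-A^TA\preceq A^TMA\preceq\mu_+A^TA\). (QED)

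We therefore seek elements of \(\mathcal F_\tau\) that are larger on \(\operatorname{range}A\) than on its complement. Part (i) below is Maurey's empirical method. In part (ii), we draw \(t\) rows, each correlated with the same \(\ell\) rows through a density resembling a Riesz product.

**Lemma 3** Let \(P\) be any orthogonal projection of rank \(n\).

(i) We have \(I+\frac{\tau-1}{n}P\in\mathcal F_\tau\).

(ii) For positive integers \(\ell,t\) with \(\ell+t\le\tau\), there is a matrix \(\Lambda\) such that
\[
\frac52I+\Big(\sqrt{\frac{\ell t}{n}}+\frac{\ell-1}{4n}\Big)P+\Lambda\in\mathcal F_\tau,\qquad 0\preceq\Lambda\preceq\frac{t3^\ell}{2n}I. \tag{7}
\]

**Proof** Write \(P=UU^T\) with \(U^TU=I\). Zero rows of \(U\) can be removed and afterwards restored by adding diagonal entries, so assume there are none. Write the \(i\)th row as \(\sqrt{np_i}\,a_i^T\) with \(\|a_i\|=1\), and put \(f_i:=e_i/\sqrt{p_i}\). Then \(p\) is a probability vector and
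\[
\sum_ip_if_if_i^T=I,\qquad\sum_ip_ia_ia_i^T=\frac In,\qquad\sum_ip_if_ia_i^T=\frac U{\sqrt n}. \tag{8}
\]

(i) Draw \(i_1,\dots,i_\tau\) independently from \(p\), and draw \(\xi\) uniformly from \(\{\pm1\}^n\). By (8), the vector \(s:=\sum_r(a_{i_r}^T\xi)f_{i_r}\) satisfies \(\mathbf E[ss^T]=\tau I+\tau(\tau-1)P/n\).

(ii) Put \(\kappa_{ij}:=\sqrt n\,a_i^Ta_j\) and \(\bar\kappa_i:=\sum_jp_j|\kappa_{ij}|\). By (8), \(\sum_jp_j\kappa_{ij}^2=1\), so \(\bar\kappa_i\le1\). Let \(\pi\) be the distribution of a pair consisting of an index drawn from \(p\) and an independent uniform sign. Define
\[
\omega(j,\sigma\mid i,\varsigma):=\omega_{ij}+\tfrac12\sigma\varsigma\kappa_{ij},\qquad\omega_{ij}:=1+\tfrac12(|\kappa_{ij}|-\bar\kappa_i).
\]
For fixed \((i,\varsigma)\), this is a probability density with respect to \(\pi\), and it is at least \(1/2\).

Draw \((i,\varsigma)\) from \(\pi\). Given this pair, draw \((j_1,\sigma_1),\dots,(j_\ell,\sigma_\ell)\) independently with density \(\omega\), and call this list \(\mathcal C\). Given \(\mathcal C\), draw \((i_1,\varsigma_1),\dots,(i_t,\varsigma_t)\) independently from the conditional distribution of \((i,\varsigma)\). Each \((i_r,\varsigma_r)\) then has the same joint distribution with \(\mathcal C\) as \((i,\varsigma)\). Consider the \(\tau\)-sparse vector
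\[
s:=\frac1{\sqrt\ell}\sum_{r=1}^\ell\sigma_rf_{j_r}+\frac1{\sqrt t}\sum_{r=1}^t\varsigma_rf_{i_r}.
\]

The probability that \(j_1=j\) is \(p_j\sum_ip_i\omega_{ij}\le\frac32p_j\). Hence \(\mathbf E[f_{j_1}f_{j_1}^T]\) is diagonal and at most \(\frac32I\). From (8), we also have \(\mathbf E[\sigma_1f_{j_1}\mid i,\varsigma]=\frac12\varsigma Ua_i\). Therefore
\[
\mathbf E[\sigma_1\varsigma f_{j_1}f_i^T]=\frac{P}{2\sqrt n},\qquad\mathbf E[\sigma_1\sigma_2f_{j_1}f_{j_2}^T]=\frac P{4n}\quad(\ell\ge2).
\]
With \(\phi:=\mathbf E[\varsigma f_i\mid\mathcal C]\), we obtain
\[
\mathbf E[ss^T]=D+\Big(\sqrt{\frac{\ell t}n}+\frac{\ell-1}{4n}\Big)P+(t-1)\mathbf E[\phi\phi^T],
\]
where \(D\) is diagonal and \(D\preceq\frac52I\). It remains to bound \(\mathbf E[\phi\phi^T]\).

Fix a unit vector \(v\), and let \(\Omega(\mathcal C\mid i,\varsigma):=\prod_r\omega(j_r,\sigma_r\mid i,\varsigma)\). The marginal density of \(\mathcal C\) with respect to \(\pi^\ell\) is at least \(2^{-\ell}\). Bayes' formula thus gives
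\[
\mathbf E(v^T\phi)^2\le2^\ell\int\Big(\int\varsigma\,(v^Tf_i)\,\Omega(\mathcal C\mid i,\varsigma)\,d\pi(i,\varsigma)\Big)^2d\pi^\ell(\mathcal C). \tag{9}
\]
By (8),
\[
\int\omega(\cdot\mid i,\varsigma)\,\omega(\cdot\mid i',\varsigma')\,d\pi=R_{ii'}+\tfrac14\varsigma\varsigma'a_i^Ta_{i'},\qquad R_{ii'}:=\sum_jp_j\omega_{ij}\omega_{i'j}.
\]
Here \(R\succeq0\) and \(R_{ii}=1+\frac14(1-\bar\kappa_i^2)\le\frac54\). Expand the square in (9), average over the signs, and use \(\sqrt{p_ip_{i'}}\,a_i^Ta_{i'}=P_{ii'}/n\). The right-hand side of (9) becomes
\[
\frac{2^\ell}n\sum_{d\ \mathrm{odd}}\binom\ell d4^{-d}\,v^T(K_d\circ P)v,\qquad (K_d)_{ii'}:=R_{ii'}^{\ell-d}(a_i^Ta_{i'})^{d-1},
\]
where \(\circ\) is the entrywise product. The Schur product theorem gives \(K_d\succeq0\) and
\[
K_d\circ P\preceq K_d\circ I\preceq(5/4)^{\ell-d}I .
\]
Consequently,
\[
\mathbf E(v^T\phi)^2\le\frac{2^\ell}{2n}\big((3/2)^\ell-1\big)\le\frac{3^\ell}{2n}.
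\]
Take \(\Lambda:=(t-1)\mathbf E[\phi\phi^T]\) and add \(\frac52I-D\) to obtain (7). (QED)

Next we turn to lower bounds. They must hold for the true horizon (2), for block sketches and for biased methods. We use (6) for this purpose.

**Lemma 4** Suppose that \(A^TA=I\) and \(S\) is \(\tau\)-sparse. Put
\[
T:=\sum_{j\ge1}\mathbf E\|B^{-1/2}Q_{j-1}\Pi_jB^{1/2}\|_F^2,
\]
so that \(T=n\) when \(B=I\).

(i) If \(0<\theta<1\) and
\[
\|Ps\|^2\le\theta\|s\|^2\quad\text{for all \(\tau\)-sparse }s, \tag{10}
\]
then
\[
\frac1h\le\frac\theta{1-\theta}\Big(1+\sqrt{\frac mT}\Big)^2. \tag{11}
\]

(ii) Let \(X=P^\perp XP^\perp\succeq0\) and \(\beta>0\) satisfy \(s^TXs\ge\beta\|Ps\|^2\) for all \(\tau\)-sparse \(s\). If the method is unbiased, then \(h\operatorname{tr}X\ge\beta T\).

**Proof** Let \(X,\beta\) be as in (ii), without assuming unbiasedness. By Lemma 1(i), \(h=\lambda_{\max}(\mathbf E[G^TB^{-1}G])\). Thus \(F:=B^{-1/2}\bar G\) satisfies \(\|F\|^2\le h\), by Jensen's inequality. Orthogonality of the terms in (6) gives
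\[
h\operatorname{tr}X\ge\mathbf E\|B^{-1/2}GX^{1/2}\|_F^2\ge\sum_j\mathbf E\|B^{-1/2}Q_{j-1}(N_jP^\perp-\Pi_j\bar G)X^{1/2}\|_F^2 .
\]
For any \(w\in\mathbb R^n\), the vector \(s:=N^Tw=YAB^{-1/2}w\) is \(\tau\)-sparse. It satisfies \(A^Ts=B^{1/2}\Pi w\) and \(\bar G^T\Pi w=F^TA^Ts\). Since \(\|A^Ts\|=\|Ps\|\),
\[
\|X^{1/2}(P^\perp N^T-\bar G^T\Pi)w\|\ge\big(\sqrt\beta-\|FX^{1/2}\|\big)\|B^{1/2}\Pi w\| .
\]
Applying this to each row of \(B^{-1/2}Q_{j-1}\), we obtain
\[
\sqrt{h\operatorname{tr}X}\ge\sqrt T\,\big(\sqrt\beta-\|FX^{1/2}\|\big).
\]
For (ii), we have \(F=0\). For (i), take \(X=P^\perp\) and \(\beta=(1-\theta)/\theta\). Then \(\sqrt{hm}\ge\sqrt T(\sqrt\beta-\sqrt h)\), which is (11). (QED)

We need two families of matrices satisfying (10). The second adapts DeVore's use of polynomial graphs [18].

**Lemma 5** In each of the following cases, some \(A\in\mathbb R^{m\times n}\) with \(A^TA=I\) satisfies (10).

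(i) For any \(m\ge400\max(n,\tau)\), we can take
\[
\sqrt\theta=\frac{\sqrt n+\sqrt\tau+\sqrt{2\tau\log(em/\tau)}+2}{\sqrt m-\sqrt n-2}\le\frac12. \tag{12}
\]

(ii) If \(n\ge34\) and \(\tau\le\sqrt n\), then for some \(m\ge n^2\) we can take \(\theta=(n/m)(1+16\tau/\sqrt n)\le1/2\).

**Proof** (i) For an \(r\times n\) standard Gaussian matrix, the event \(\sigma_{\max}>\sqrt r+\sqrt n+u\) has probability at most \(e^{-u^2/2}\). For \(r\ge n\), so does the event \(\sigma_{\min}<\sqrt r-\sqrt n-u\) [17, Theorem II.13].

Let \(\Gamma\) be an \(m\times n\) standard Gaussian matrix. Apply the first bound to its at most \((em/\tau)^\tau\) submatrices with \(\tau\) rows, taking \(u=\sqrt{2\tau\log(em/\tau)}+2\). Apply the second to \(\Gamma\) with \(u=2\). The total failure probability is at most \(2e^{-2}<1\). Outside the failure event, \(A:=\Gamma(\Gamma^T\Gamma)^{-1/2}\) satisfies (10) with the stated \(\theta\).

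Put \(\rho:=m/\max(n,\tau)\). The quotient in (12) is at most \((4+\sqrt{2\log(e\rho)})/(\sqrt\rho-3)\). This decreases for \(\rho\ge400\) and is below \(0.46\) at \(400\).

(ii) Choose a prime \(r\in[\sqrt n,2\sqrt n]\). Identify the coordinates \(i=0,\dots,n-1\) with the points \((\lfloor i/r\rfloor,\ i\bmod r)\in\mathbb F_r^2\). For each \((c_2,c_1)\in\mathbb F_r^2\), the graphs of \(c_2x^2+c_1x+c_0\), \(c_0\in\mathbb F_r\), partition these points. Each part has at least \(d:=\lfloor n/r\rfloor\ge\sqrt n/4\) points.

On a part of size \(L\), take the orthonormal Hartley basis, with entries
\[
L^{-1/2}\big(\cos(2\pi uv/L)+\sin(2\pi uv/L)\big),\qquad 0\le u,v<L .
\]
These entries have modulus at most \(\sqrt{2/d}\). We obtain \(r^2\) orthonormal bases of \(\mathbb R^n\). The supports of two vectors from different bases share at most two points, so their inner product has modulus at most \(4/d\le16/\sqrt n\).

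Use all these vectors, divided by \(r\), as the rows of \(A\). Then \(A^TA=I\) and \(m=r^2n\ge n^2\). Gershgorin's theorem, applied to the \(\tau\times\tau\) principal submatrices of \(P=AA^T\), gives (10). Finally, \(\theta\le17/n\le1/2\). (QED)

We can now determine the order of the optimal gain.

**Theorem 6** Let \(n\ge1\) and \(\tau\ge2\), and let \(g=g(n,\tau)\) be as in (3).

(i) For every \(A\) and \(B\), there is a \(\tau\)-sparse sketch with one column such that
\[
h\le\frac1{1+g/26},\qquad1-\alpha\ge\frac78(1-\alpha_B).
\]

(ii) There is a matrix \(A\) with \(n\) orthonormal columns such that, for \(B=I=A^TA\), every \(\tau\)-sparse sketch with any number of columns has \(h\ge1/(1+Cg)\). Here \(C\) is an absolute constant.

In particular, \(g/26\le1/H(n,\tau)-1\le Cg\).

**Proof** For \(\tau\le n\), put \(\gamma:=\sqrt{(\tau/n)\log(en/\tau)}\). Then \(\sqrt{\tau/n}\le\gamma\le1\) and \(g\le\gamma\).

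(i) Put \(t:=\lfloor\tau/2\rfloor\ge\tau/3\). Lemmas 2 and 3(i) give
\[
h\le\frac n{n+\tau-1},\qquad1-\alpha\ge1-\alpha_B. \tag{13}
\]
Thus \(1/h-1\ge\tau/(2n)\). If \(n<9t\), this is at least \(g/9\), and we are done.

Suppose that \(n\ge9t\), so that \(\tau<n\). Put
\[
L:=\lfloor\log_9(n/t)\rfloor\ge1,\qquad\ell:=\min(t,L),\qquad\delta:=\sqrt{\ell t/n}.
\]
Since \(\ell\le3^\ell\le\sqrt{n/t}\), we have \(\delta\le1\) and \(t3^\ell/(2n)\le\delta/2\). The matrix in (7) therefore satisfies
\[
\nu\le\tfrac52+\tfrac\delta2,\qquad\mu_-\ge\tfrac52+\delta,\qquad\mu_+\le\mu_-+\tfrac\delta2 .
\]
Lemma 2 yields \(1/h-1\ge\delta/6\) and \(1-\alpha\ge\frac78(1-\alpha_B)\). Moreover,
\[
\log(en/\tau)\le1+(L+1)\log9\le6L .
\]
Hence \(\ell\ge\frac16\min\{\tau,\log(en/\tau)\}\) and \(\delta\ge g/\sqrt{18}\). Since \(6\sqrt{18}<26\), (i) follows.

(ii) With \(B=I\), inequality (11) reads
\[
\frac1h\le\frac{m\theta}n\cdot\frac{(1+\sqrt{n/m})^2}{1-\theta}. \tag{14}
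\]
If \(\tau\ge n\), use Lemma 5(i) with \(m=400\tau\) and \(\theta\le1/4\). This gives \(1/h\le147\tau/n\).

If \(\tau\le n\), use Lemma 5(i) with \(m=\lceil400n^2/\tau\rceil\). Then \(\sqrt{n/m}\le\gamma/20\) and \(\log(em/\tau)\le7\log(en/\tau)\). By (12),
\[
\frac{m\theta}n\le\Big(\frac{1+7\gamma}{1-3\gamma/20}\Big)^2 .
\]
In particular, \(\theta=O(\gamma^2)\). As \(\theta\le1/4\) and \(\gamma\le1\), (14) gives \(1/h\le1+O(\gamma)\).

If \(\tau>\sqrt n\) or \(n<34\), then \(\tau/\sqrt n>1/3\), so \(\gamma\le3g\) and this bound suffices. Otherwise, Lemma 5(ii) and (14) supply a second matrix with \(1/h\le1+O(\tau/\sqrt n)\). We take whichever matrix gives the better bound. (QED)

**Corollary 7** Let \(0<\varepsilon\le1/2\). The least \(\tau\ge2\) with \(H(n,\tau)\le\varepsilon\) lies between \(cn/\varepsilon\) and \(\lceil n/\varepsilon\rceil\), where \(c>0\) is absolute.

**Proof** The upper bound follows from (13). Conversely, \(H\le\varepsilon\) implies \(g\ge1/(2C\varepsilon)\). This is the assertion if \(\tau\ge n\). If \(\tau<n\), then \(g^2\le\gamma^2\le2\sqrt{\tau/n}\), so \(\tau/n\ge g^4/4\ge c/\varepsilon\). (QED)

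For two equations per step, the sharp constant comes from Banach space theory. Let \(\lambda_n\) be the maximal absolute projection constant of real \(n\)-dimensional normed spaces. We use two facts from [19, Theorems 1.1, 2.3 and 2.4].

- By the Chalmers–Lewicki formula, \(\lambda_n\) is the supremum of \(\lambda_{\max}(|P|)\) over all real orthogonal projections \(P\) of rank \(n\). Here \(|P|\) is the entrywise absolute value.
- For \(n=2,3,7,23\), there are \(L=n(n+1)/2\) unit vectors \(v_i\in\mathbb R^n\) with \(\sum_iv_iv_i^T=(L/n)I\) and \(|v_i^Tv_j|=1/\sqrt{n+2}\) for \(i\ne j\). In these dimensions,
\[
\lambda_n=\frac{2+(n-1)\sqrt{n+2}}{n+1}.
\]

**Theorem 8** For every \(A\) and \(B\), some unbiased method with a 2-sparse sketch has
\[
h\le\frac{\lambda_n}{1+\lambda_n},\qquad1-\alpha\ge1-\alpha_B .
\]
For \(n=2,3,7,23\), the bound on \(h\) is optimal among unbiased methods with 2-sparse sketches, even when \(B=I=A^TA\). Its values are \(4/7\), \((\sqrt5-1)/2\), \(5/7\) and \(14/17\), respectively.

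**Proof** Taking Perron vectors of the irreducible blocks of \(|P|\), we obtain a positive vector \(w\) with \(|P|w\le\lambda_nw\) entrywise. For \(i<j\), put
\[
s_{ij}:=\sqrt{w_j/w_i}\,e_i+\operatorname{sgn}(P_{ij})\sqrt{w_i/w_j}\,e_j .
\]
The matrix \(\sum_{i<j}|P_{ij}|s_{ij}s_{ij}^T\) agrees with \(P\) off the diagonal, and its diagonal entries are at most \(\lambda_n\). Hence \(\lambda_nI+P\in\mathcal F_2\), and Lemma 2 proves the first assertion.

For optimality, put \(\chi:=\sqrt{n+2}\) and \(m:=KL\), with \(K\) a large integer. Let the rows of \(A\) be the vectors \(\sqrt{n/m}\,v_i^T\), each repeated \(K\) times. Then \(A^TA=I\). Let \(J\) be the orthogonal projection onto the vectors that are constant on each group of repeated rows. Then \(J-P\) is an orthogonal projection of rank \(L-n\).

Every entry of \(\Sigma:=(\chi m/n)P-(\chi-1)KJ\) is \(\pm1\). Thus \(s^T(2I-\Sigma)s\ge0\) for all 2-sparse \(s\). We have \(2I-\Sigma=X-\beta P\), where
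\[
X:=2P^\perp+(\chi-1)K(J-P),\qquad\beta:=\chi m/n-(\chi-1)K-2 .
\]
Lemma 4(ii) gives \(h\ge n\beta/\operatorname{tr}X\) for every unbiased method with \(B=I\) and a 2-sparse sketch. As \(K\to\infty\),
\[
\frac{n\beta}m\to\chi-(\chi-1)\frac nL=\lambda_n,\qquad\frac{\operatorname{tr}X}m\to2+(\chi-1)\Big(1-\frac nL\Big)=1+\lambda_n .
\]
This proves optimality. (QED)

## 4. Error analysis of sparse sketches in a free metric

We now allow \(B\) to be designed together with \(S\). A strongly anisotropic metric can direct almost all of each correction along one vector, while the remaining components move slowly and average out the noise. This removes the dependence on \(n\).

**Theorem 9** Let \(n\ge1\) and \(\tau\ge1\).

(i) We have \(\sup_A\inf_{B,S}h=1/\tau\), where \(A\) has \(n\) columns and \(S\) is \(\tau\)-sparse.

(ii) There is a matrix \(A\) with \(n\) columns such that every \(B\) and every \(\tau\)-sparse sketch with \(q\) columns satisfy
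\[
h\ge\frac1{1100}\cdot\frac{n(1-\alpha)}q\cdot\min\Big\{1,\frac n\tau\Big\}. \tag{15}
\]

**Proof** (i) For the lower bound, let \(A\) consist of \(K>\tau\) stacked copies of \(I_n\), so that \(\|Pe_i\|^2=1/K\). Since \(Y\succeq0\) has at most \(\tau\) nonzero rows, the Cauchy–Schwarz inequality gives \(Y\preceq\tau\operatorname{diag}(Y)\). Let \(w=W_{ii}>0\) be the largest diagonal entry of \(W\). Then \(W\preceq\tau wI\), and
\[
\sqrt{\nu(W)}\ge\|W^{1/2}P^\perp e_i\|\ge\sqrt w\,\big(1-\sqrt{\tau/K}\big).
\]
By (5), \(h\ge(1-\sqrt{\tau/K})^2/\tau\) for every \(B\) and \(S\). Let \(K\to\infty\).

For the upper bound, let \(A\) be arbitrary. An invertible change of variables transforms \(B\) and leaves \(h\) unchanged. We may therefore assume that \(A^TA=I\), and that the first column \(u\) of \(A\) is nonzero in every nonzero row of \(A\). Let \(I'\) be the diagonal projection onto those rows.

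Draw \(i_1,\dots,i_\tau\) independently with probabilities \(u_i^2\), and put \(s:=\sum_re_{i_r}/u_{i_r}\). Then
\[
u^Ts=\tau,\qquad M:=\tau^{-1}\mathbf E[ss^T]=I'+(\tau-1)uu^T .
\]
Take \(B^{-1}=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)\), and sample these vectors as in Lemma 2. The method is unbiased, and \(W\) is proportional to \(M\). Lemma 1(ii) gives
\[
\lim_k\mathbf E\big[\|z^k\|^2+(\tau-1)(z_1^k)^2\big]\le\|\eta\|^2. \tag{16}
\]

Put \(\kappa:=\max_{u_i\ne0}u_i^{-2}\), which does not depend on \(\varepsilon\). Since \(s^TAB^{-1}A^Ts\ge\tau^2\), we have
\[
\|N\eta\|^2=\eta^TY\eta\le(s^T\eta)^2/\tau^2\le\kappa\|\eta\|^2 .
\]
Using \(\bar G=0\), \(N=\Pi N\) and (6), we obtain
\[
\lim_k\mathbf E\|B^{1/2}z^k\|^2=\sum_j\mathbf E\|Q_{j-1}\Pi_jN_j\eta\|^2\le n\kappa\|\eta\|^2 .
\]
Thus \(\lim_k\mathbf E\sum_{i\ge2}(z_i^k)^2\le\varepsilon n\kappa\|\eta\|^2\). Combining this with (16) gives \(\tau h\le1+(\tau-1)\varepsilon n\kappa\). Let \(\varepsilon\to0\).

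(ii) Take \(A\) from Lemma 5(i) with \(m=400\max(n,\tau)\), so that (10) holds with \(\theta=1/4\). The matrix \(B^{-1/2}Q_{j-1}\Pi_jB^{1/2}\) has rank at most \(q\). Its squared Frobenius norm is therefore at least \((\operatorname{tr}Q_{j-1}\Pi_j)^2/q\).

Let \(\zeta_1,\dots,\zeta_n\in[1-\alpha,1]\) be the eigenvalues of \(\mathbf E[\Pi]\). Jensen's inequality gives
\[
T\ge\frac1q\sum_{j\ge1}\Big(\sum_i\zeta_i(1-\zeta_i)^{j-1}\Big)^2=\frac1q\sum_{i,i'}\frac{\zeta_i\zeta_{i'}}{\zeta_i+\zeta_{i'}-\zeta_i\zeta_{i'}}\ge\frac{n^2(1-\alpha)}{2q}=:T_0 .
\]
Since \(n(1-\alpha)\le\operatorname{tr}\mathbf E[\Pi]\le q\), we have \(T_0\le m\). Hence (11) yields \(1/h\le4m/(3T_0)\), which implies (15). (QED)

For sketches with one column, the fastest possible rate is \(1-\alpha=1/n\). At this rate, (15) shows that no metric improves the worst-case order \(\min\{1,n/\tau\}\), which is attained by (13) with \(B=A^TA\). For \(\tau\le n\), reaching a horizon of order \(1/\tau\) with one column on the matrix in (ii) forces \(1-\alpha=O(1/(n\tau))\).
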